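\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\Jb}{\bar{J}}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\mPL}{\mu_{\mathrm{PL}}}
\newcommand{\ed}{\varepsilon_{\mathrm{dist}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\point}[1]{\par\smallskip\noindent$\bullet$ \textbf{#1:}}

\title{\LARGE\bf Learning to Stabilize on the Unstable Subspace:\\ A Short Proof}
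\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of stabilizing an unknown linear system by policy gradient. Toso, Ye and Anderson proposed to estimate the left unstable subspace and then solve discounted linear quadratic regulator problems on it, so that the number of rollouts is governed by the number of unstable modes. We give a short proof of their main theorem. A single small-gain estimate controls every effect of the subspace error, and each gradient step requires the concentration of only two scalar averages. Apart from textbook facts, the only imported result is Bernstein's inequality for sub-Weibull variables. The theorem is false as printed, and we give counterexamples that force three amendments. With these in place we obtain the original iteration count, spectral radius and order of sample complexity, including for non-diagonalizable systems.
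\end{abstract}

\section{Introduction}

Policy gradient (PG) methods tune a feedback gain using nothing but observed costs, and for the linear quadratic regulator (LQR) they converge to the optimal gain \citep{fazel,malik,mohammadi}. These guarantees start from a gain of finite cost, that is, from one that already stabilizes the plant. Finding such a gain from data is the problem of learning to stabilize (LTS).

Two ideas have proved effective for LTS. One is to discount the cost until the zero gain becomes feasible, and then remove the discount gradually \citep{lamperski,perdomo,zhao}. The other is to act only on the unstable modes \citep{hu,werner}. \citet{toso} combined them. For a system with $d_x$ states, $d_u$ inputs and $\ell$ unstable modes, their main theorem yields a stabilizing gain from $\tO(\ell^2d_u)$ rollouts, against $\tO(d_x^2d_u)$ for discounting on the full state space.

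Their proof follows the subspace error separately through the gradient, the cost and the closed-loop eigenvalues. It relies on the Davis--Kahan theorem, a Gramian bound for explosive systems, two eigenvalue perturbation theorems, a Lyapunov perturbation bound, the random search analysis of \citet{mohammadi}, and two lemmas of \citet{zhao}. We avoid all of these by answering two questions.

\smallskip
\noindent$\bullet$ \emph{Can one estimate account for every effect of the subspace error?}

\smallskip
\noindent$\bullet$ \emph{How much must be known about the estimated gradient when stability is the only goal?}

\subsection{Contributions}

\point{One robustness estimate} We measure the stability of a matrix $X$ by $\sum_t\|X^t\|$. A geometric series shows that this sum tolerates small perturbations, whatever the Jordan structure of $X$. This gives the smoothness of the cost, the accuracy of rollouts taken on the true plant, and the stability of the final gain (Lemmas~\ref{lem:landscape} and~\ref{lem:lift}).

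\point{Scalar concentration} Discounting needs the cost to be within a constant factor of optimal, and no closer. A constant additive error in the inner product of the estimated and true gradients is therefore harmless. That inner product is an average of independent scalars (Lemma~\ref{lem:step}).

\point{A direct subspace bound} The subspace error is at most the norm of the stable part of the data divided by the $\ell$-th singular value of the data. The last $\ell$ samples suffice to bound this singular value from below (Theorem~\ref{thm:subspace}).

\point{A corrected statement} We prove the theorem of \citet{toso} with three amendments (Theorem~\ref{thm:main}). Section~\ref{sec:examples} gives counterexamples for each.
\begin{enumerate}
\item[(i)] The coefficient $4/3$ in the discount update becomes $16/5$. The algorithm is otherwise unchanged.
\item[(ii)] The claimed bound on the closed-loop spectral radius is asserted when the open-loop stable modes satisfy it. Stabilization needs no such condition.
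\item[(iii)] The subspace step gets an excitation hypothesis, which the original proof uses without stating it in the theorem, and its length depends logarithmically on two conditioning constants. A different use of the same plant data removes the hypothesis.
\end{enumerate}

\subsection{Related Work}

\point{Discounting} The method is due to \citet{lamperski} and \citet{perdomo}. The explicit update and its Lyapunov justification are due to \citet{zhao}, and Lemma~\ref{lem:discount} is a version of their argument. \citet{zhang26} extend the method to output feedback. They bound the whole gradient error in norm, using batches quadratic in the number of policy parameters.

\point{Zeroth-order methods for LQR} The cost-difference identity and gradient dominance come from \citet{fazel}; we include their short proofs. Deducing decay from a cost bound is the strong stability argument of \citet{cohen}. The idea that a gradient estimate need only correlate with the gradient is due to \citet{mohammadi}, who prove multiplicative bounds in order to reach arbitrary accuracy. \citet{malik} and \citet{li} handle small batches by martingale arguments, which we do not need.

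\point{Unstable subspaces} \citet{hu} estimate the right unstable subspace of a diagonalizable system from $\ell$ consecutive late states. Our subspace bound applies this form of the power method to Jordan blocks. \citet{werner} optimize policies on the left unstable subspace. Small-gain reasoning is classical, and \citet{zhang25} use it for model-based LTS under partial observation. We know of no other proof of the theorem of \citet{toso}. All our comments on that paper concern its arXiv version.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\rho(\cdot)$ for the spectral radius, and $\sigma_\ell(\cdot)$ for the $\ell$-th largest singular value. The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ of a vector is the supremum over its one-dimensional marginals. For a square matrix $X$, put
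\[
S(X):=\sum_{t\ge0}\|X^t\|.
\]
This sum is finite exactly when $\rho(X)<1$.

\section{Problem Formulation}

The plant is a stabilizable system
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^{d_x},\quad u_t\in\R^{d_u},
\end{equation}
whose eigenvalues satisfy $|\lambda_1|\ge\dots\ge|\lambda_\ell|>1>|\lambda_{\ell+1}|\ge\dots\ge|\lambda_{d_x}|$. Initial states are drawn independently, with $\E x_0=0$, $\E x_0x_0^\top=I$, $\|x_0\|\le\mu_0$ and $\|x_0\|_{\psi_2}\le\mu_\psi$. In particular $\mu_0\ge1$.

\medskip
\noindent\textbf{Goal:} Use rollouts of \eqref{eq:plant} to find a gain $K$ with $\rho(A+BK)<1$.

\subsection{The Unstable Subsystem}

Let $[\Phi\ \ \Phi_\perp]$ be an orthogonal matrix whose first $\ell$ columns span the generalized eigenspaces of $A^\top$ for $\lambda_1,\dots,\lambda_\ell$. Put $A_u=\Phi^\top A\Phi$, $B_u=\Phi^\top B$ and $A_s=\Phi_\perp^\top A\Phi_\perp$. Then
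\begin{equation}\label{eq:invariance}
\Phi^\top A=A_u\Phi^\top,\qquad A\Phi_\perp=\Phi_\perp A_s,\qquad \rho(A_s)=|\lambda_{\ell+1}|.
\end{equation}
Thus $\Phi^\top x_t$ follows the system $(A_u,B_u)$, which is stabilizable by the Hautus test.

\subsection{The Discounted Cost}

Fix $Q,R\succ0$, with least eigenvalues $\sigma_Q,\sigma_R$. For $\theta\in\R^{d_u\times\ell}$ and $\gamma>0$, define
\[
L=\sqrt\gamma\,(A_u+B_u\theta),\quad Q_\theta=\Phi^\top Q\Phi+\theta^\top R\theta,\quad P^\gamma_\theta=\sum_{t\ge0}(L^t)^\top Q_\theta L^t,\quad J^\gamma(\theta)=\tr P^\gamma_\theta.
\]
We allow $\gamma>1$. The cost is nondecreasing in $\gamma$ and is finite exactly when $\rho(L)<1$. In that case $P^\gamma_\theta=Q_\theta+L^\top P^\gamma_\theta L$, and $J^\gamma(\theta)=\E z_0^\top P^\gamma_\theta z_0$ for $z_0:=\Phi^\top x_0$.

Fix an initial discount $0<\gamma_0<1/\rho(A)^2$ and a decay factor $\xi\in(0,1)$. With $J^1_\star=\min_\theta J^1(\theta)$, we take from \citet{toso} the quantities
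\[
\Jb=\max\{2J^1_\star,J^{\gamma_0}(0)\},\qquad \underline\alpha=\frac{3\sigma_Q}{2\Jb-3\sigma_Q},\qquad \bar\lambda_\theta=\sqrt{1-\frac{3(1-\xi)\sigma_Q}{2\Jb}}.
\]
Since $\Jb\ge2\ell\sigma_Q$, we have $\underline\alpha>0$ and $\bar\lambda_\theta\ge1/2$. Finally, fix a target radius $\rb\in[\bar\lambda_\theta,1]$ with $\rb>|\lambda_{\ell+1}|$, and put
\[
\Gamma:=S(A_s/\rb)\ge1.
\]
The choice $\rb=1$ is always available. For normal $A_s$ it gives $\Gamma=1/(1-|\lambda_{\ell+1}|)$.

\begin{definition}
Let $H:=6\Jb/(1-\xi)$. A pair $(\gamma,\theta)$ is \emph{admissible} if $0<\gamma\le\rb^{-2}$ and $J^\gamma(\theta)\le H$. Note that this forces $\gamma\le4$.
\end{definition}

\noindent\textbf{Constants:} The \emph{problem parameters} are $\|A\|$, $\|B\|$, $\|Q\|$, $\|R\|$, $1/\sigma_Q$, $1/\sigma_R$, $\Jb$, $1/(1-\xi)$, $\mu_\psi$, and $\mPL^{\pm1}$ with $\mPL$ as in \eqref{eq:PL} below. Each occurrence of $C$ stands for a large enough universal polynomial in these. It does not involve $d_x$, $d_u$, $\mu_0$ or $\Gamma$. We will use that $\E\|z_0\|^2=\ell\le\Jb/\sigma_Q\le C$.

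\begin{lemma}\label{lem:decay}
If $(\gamma,\theta)$ is admissible, then $\|\theta\|\le C$, $S(L)\le C$, and $(L^t)^\top P^\gamma_\theta L^t\preceq He^{-\sigma_Qt/H}I$ for all $t\ge0$.
\end{lemma}

\begin{lemma}\label{lem:landscape}
Let $(\gamma,\theta)$ be admissible. There are matrices $G(z)$, with $\|G(z)\|_F\le C\|z\|^2$ and $\E G(z_0)=\nabla J^\gamma(\theta)$, such that for all $z\in\R^\ell$ and $\|\Delta\|_F\le1/C$,
\begin{equation}\label{eq:taylor}
\big|z^\top(P^\gamma_{\theta+\Delta}-P^\gamma_\theta)z-\langle G(z),\Delta\rangle\big|\le C\|\Delta\|_F^2\|z\|^2.
\end{equation}
Consequently $\|\nabla J^\gamma(\theta)\|_F\le C$ and, for such $\Delta$,
\begin{equation}\label{eq:smooth}
J^\gamma(\theta+\Delta)\le J^\gamma(\theta)+\langle\nabla J^\gamma(\theta),\Delta\rangle+C\|\Delta\|_F^2.
\end{equation}
If also $\gamma\le1$, then with $\mPL=J^1_\star/(4\sigma_Q\sigma_R)$,
\begin{equation}\label{eq:PL}
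J^\gamma(\theta)-J^1_\star\le\mPL\|\nabla J^\gamma(\theta)\|_F^2.
\end{equation}
\end{lemma}

In what follows, $\mPL$ may be any constant for which \eqref{eq:PL} holds. This is the normalization used in the convergence proof of \citet{toso}. The lemmas and Theorem~\ref{thm:subspace} are proved in the appendix.

\section{Estimating the Left Unstable Subspace}

One uncontrolled step from each coordinate vector $e_i$ reveals $Ae_i$. These $d_x$ samples allow the adjoint recursion $y_{t+1}=A^\top y_t$ to be run, starting from $y_0$ distributed as $x_0$. Let $\hPhi$ consist of the top $\ell$ left singular vectors of $D=[y_1,\dots,y_T]$. Its error is $d(\hPhi,\Phi):=\|\Phi_\perp^\top\hPhi\|$. A single trajectory can reveal the subspace only if it excites all of it.

\begin{assumption}\label{as:excite}
Each unstable eigenvalue of $A$ has geometric multiplicity one. Each corresponding unit eigenvector $v\in\mathbb{C}^{d_x}$ satisfies $\mathbb{P}(|v^\top x_0|\le s)\le C_\psi s$ for all $s>0$.
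\end{assumption}

The original proof uses the second condition in the form of a density bound, and the first through its appeal to \citet{sarkar}. Jordan blocks of any size are allowed. Let $m\le\ell$ be the size of the largest unstable one.

\begin{theorem}\label{thm:subspace}
Under Assumption~\ref{as:excite} there is a constant $C_A$, depending only on $C_\psi$ and on the restriction of $A$ to its $\ell$-dimensional unstable invariant subspace, with the following property. If $\varepsilon,\delta_\sigma\in(0,1)$ and
\begin{equation}\label{eq:T}
T\ge\max\left\{\ell,\ \frac{2}{\log|\lambda_\ell|}\log\frac{C_A\Gamma\mu_0^m}{\varepsilon\,\delta_\sigma^m}\right\},
\end{equation}
then $d(\hPhi,\Phi)\le\varepsilon$ with probability at least $1-\delta_\sigma$. If $D$ is replaced by the matrix power $(A^\top)^T$, the conclusion holds surely and without Assumption~\ref{as:excite}.
\end{theorem}

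The second data matrix comes from running the adjoint recursion from every $e_i$, so it requires no further samples from the plant.

The algorithm never sees $\Phi$, and rotating this basis changes none of our constants. We may therefore choose it after $\hPhi$ is known. By the polar decomposition we can arrange that $Z=\Phi^\top\hPhi$ is symmetric with $0\preceq Z\preceq I$. Then $(\hPhi-\Phi)^\top(\hPhi-\Phi)=2(I-Z)\preceq2(I-Z^2)=2\hPhi^\top\Phi_\perp\Phi_\perp^\top\hPhi$, so
\begin{equation}\label{eq:align}
\|\hPhi-\Phi\|\le\sqrt2\,d(\hPhi,\Phi).
\end{equation}
In the next section we condition on $\hPhi$ and use this basis.

\section{Stabilizing on the Estimated Subspace}

A rollout runs the true plant \eqref{eq:plant} for $\tau$ steps with $u_t=\theta\hPhi^\top x_t$ and records
\[
V^{\gamma,\tau}(\theta,x_0)=\sum_{t<\tau}\gamma^t(\hPhi^\top x_t)^\top\widehat Q_\theta(\hPhi^\top x_t),\qquad \widehat Q_\theta=\hPhi^\top Q\hPhi+\theta^\top R\theta.
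\]
When $\hPhi\ne\Phi$, the stable modes feed back into $\hPhi^\top x_t$. The next lemma bounds this feedback. We use it both for the rollouts and for the final gain.

\begin{lemma}\label{lem:lift}
Let $(\gamma,\theta)$ be admissible and $d(\hPhi,\Phi)\le\varepsilon\le1/(C\Gamma)$. Then
\[
S\big(\sqrt\gamma\,(A+B\theta\hPhi^\top)\big)\le C\Gamma,\qquad
\big|V^{\gamma,\tau}(\theta,x_0)-z_0^\top P^\gamma_\theta z_0\big|\le C\Gamma^3\mu_0^2\varepsilon+He^{-\sigma_Q\tau/H}\|z_0\|^2.
\]
\end{lemma}

\subsection{Estimating the Gradient and the Cost}

Let $U_1,U_2,\dots\in\R^{d_u\times\ell}$ be uniform on the sphere $\|U\|_F=\sqrt{\ell d_u}$. With fresh independent samples at each call, the estimators are
\[
\widehat\nabla J^\gamma(\theta)=\frac1{n_s}\sum_{i=1}^{n_s}\frac{V^{\gamma,\tau}(\theta+rU_i,x_0^i)-V^{\gamma,\tau}(\theta-rU_i,x_0^i)}{2r}\,U_i,\qquad
\widehat J^\gamma(\theta)=\frac1{n_c}\sum_{i=1}^{n_c}V^{\gamma,\tau}(\theta,x_0^i).
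\]
Let $\eta>0$ be the step size and let $\delta_s,\delta_\tau\in(0,1)$. We require
\begin{equation}\label{eq:params}
r,\eta\le\frac1{C_0\ell d_u},\qquad \tau\ge C_0\log\frac1r,\qquad n_s\ge C_0\log^2\frac4{\delta_s},\qquad n_c\ge C_0\log\frac2{\delta_\tau},
\end{equation}
and we put $\ed:=r^2/(C_0\Gamma^3\mu_0^2)$. Here $C_0$ is a polynomial in the problem parameters that is chosen last; no constant $C$ depends on it. For $C_0$ large, $\eta\le\mPL$. Moreover, if $d(\hPhi,\Phi)\le\ed$, then Lemma~\ref{lem:lift} gives, for every admissible pair,
\begin{equation}\label{eq:oracle}
\big|V^{\gamma,\tau}(\theta,x_0)-z_0^\top P^\gamma_\theta z_0\big|\le r^2(1+\|z_0\|^2).
\end{equation}

The optimal cost is at most $0.5\Jb$. Each PG step contracts the cost toward a slightly higher level.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:params} and $d(\hPhi,\Phi)\le\ed$. Let $\gamma\le1$ and $J^\gamma(\theta)\le\Jb/(1-\xi)$. With probability at least $1-\delta_s$,
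\[
J^\gamma\big(\theta-\eta\widehat\nabla J^\gamma(\theta)\big)-0.52\Jb\le\Big(1-\frac\eta{\mPL}\Big)\big(J^\gamma(\theta)-0.52\Jb\big).
\]
\end{lemma}

\subsection{Raising the Discount Factor}

After $N$ such steps, $\gamma$ is replaced by $\gamma_+=(1+\xi\alpha)\gamma$, where
\begin{equation}\label{eq:alpha}
\alpha=\alpha(\gamma,\theta)=\frac{3\sigma_{\min}(\widehat Q_\theta)}{\frac{16}5\widehat J^\gamma(\theta)-3\sigma_{\min}(\widehat Q_\theta)}.
\end{equation}
The rule printed in \citet{toso} has $4/3$ in place of $16/5$.

\begin{lemma}\label{lem:discount}
Assume \eqref{eq:params} and $d(\hPhi,\Phi)\le\ed$. Let $\gamma\le1$ and $J^\gamma(\theta)\le0.6\Jb$. With probability at least $1-\delta_\tau$, all of the following hold:
\begin{enumerate}
\item[(a)] $\underline\alpha\le\alpha<\infty$;
\item[(b)] $J^{\gamma_+}(\theta)\le0.6\Jb/(1-\xi)$;
\item[(c)] if $\gamma_+\ge1$, then $(\rb^{-2},\theta)$ is admissible.
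\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{The algorithm of \citet{toso}, with the update \eqref{eq:alpha}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\gamma_0$, $\xi$, $N$, $\eta$, $D$
\State Let $\hPhi$ be the top $\ell$ left singular vectors of $D$; set $\theta_0=0$ and $j=0$
\While{$\gamma_j<1$}
\State Starting at $\theta_j$, take $N$ steps $\theta\leftarrow\theta-\eta\widehat\nabla J^{\gamma_j}(\theta)$; call the result $\theta_{j+1}$
\State Set $\gamma_{j+1}=(1+\xi\alpha(\gamma_j,\theta_{j+1}))\gamma_j$ and $j\leftarrow j+1$
\EndWhile
\State \textbf{Output:} $K=\theta_j\hPhi^\top$
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity}

We can now state and prove the main theorem of \citet[Section~5]{toso} in its amended form.

\begin{theorem}\label{thm:main}
There is a polynomial $C_0$ in the problem parameters for which the following holds. Suppose that Assumption~\ref{as:excite} and \eqref{eq:params} hold, that $T$ satisfies \eqref{eq:T} with $\varepsilon=\ed$, and that
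\[
N\ge\frac{\mPL}\eta\log\frac8{1-\xi}.
\]
Let $M=\lceil\log(1/\gamma_0)/\log(1+\xi\underline\alpha)\rceil$. With probability at least $1-\delta_\sigma-M(\delta_\tau+N\delta_s)$, Algorithm~\ref{alg} stops within $M$ iterations, and its output satisfies
\[
\rho(A+BK)<\rb,\qquad S\big((A+BK)/\rb\big)\le C\Gamma.
\]
With the data matrix $(A^\top)^T$, Assumption~\ref{as:excite} is not needed.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:subspace}, $d(\hPhi,\Phi)\le\ed$ except with probability $\delta_\sigma$. In the first $M$ iterations we apply Lemma~\ref{lem:step} at most $MN$ times and Lemma~\ref{lem:discount} at most $M$ times, each conditionally on the past. The induction below shows that their hypotheses hold up to the first failure. By a union bound, no failure occurs with the stated probability.

We claim that $J^{\gamma_j}(\theta_j)\le\max\{\Jb,\,0.6\Jb/(1-\xi)\}$, which is true for $j=0$. Suppose it is true for $j$, and $\gamma_j<1$. The cost then starts at or below $\Jb/(1-\xi)$, and Lemma~\ref{lem:step} keeps it there throughout the inner loop. Its initial excess over $0.52\Jb$ is at most $0.6\Jb/(1-\xi)$, so
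\[
J^{\gamma_j}(\theta_{j+1})\le0.52\Jb+e^{-\eta N/\mPL}\,\frac{0.6\Jb}{1-\xi}\le(0.52+0.075)\Jb<0.6\Jb.
\]
Lemma~\ref{lem:discount}(b) now gives the claim for $j+1$.

By Lemma~\ref{lem:discount}(a), $\gamma_j\ge\gamma_0(1+\xi\underline\alpha)^j$, so the loop ends at some $j\le M$. By Lemma~\ref{lem:discount}(c), the pair $(\rb^{-2},\theta_j)$ is then admissible. Lemma~\ref{lem:lift} for this pair gives $S((A+BK)/\rb)\le C\Gamma$, and hence $\rho(A+BK)<\rb$.
\end{proof}

\noindent\textbf{Comparison with the original statement:} The iteration count $M$ is the original one, rounded up. Taking $\rb=1$ gives a stabilizing gain, as in the restatement in the appendix of \citet{toso}. The bound on $S$ also places $K$ in an explicit sublevel set, since its full LQR cost is at most $Cd_x\Gamma^2$. Taking $\rb=\bar\lambda_\theta$ gives the radius claimed in their main text whenever $|\lambda_{\ell+1}|<\bar\lambda_\theta$.

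Their condition on $N$ implies ours, because $2\Jb^2/(\sigma_QJ^1_\star)\ge8$. The orders of $\eta$ and $n_c$ agree with theirs. Our bound on $r$ is of smaller order than their upper bound, but $r$ affects the amount of data only through $\log(1/r)$. With $r=1/(C_0\ell d_u)$, the horizon $\tau$ is logarithmic in $\ell d_u$, and $T$ is logarithmic in $\ell d_u\Gamma\mu_0/\delta_\sigma$ for a given unstable block. Here $\Gamma$ takes the place of their factor $(d_x-\ell)/(1-|\lambda_{\ell+1}|)$.

Finally, if $\delta_s=\ell^{-\zeta}\le1/2$, their batch size, of order $\zeta^4\ell\log^6\ell$, satisfies \eqref{eq:params}. This recovers their failure probability, with the two minus signs in it read as plus signs.

\begin{corollary}
Fix $\xi$ and $\delta\in(0,1)$. Take $r=\eta=1/(C_0\ell d_u)$, $\delta_\sigma=\delta/3$, $\delta_\tau=\delta/(3M)$ and $\delta_s=\delta/(3MN)$, with the least allowed $N$, $n_c$ and $\tau$, and with any allowed $n_s=\tO(\ell)$. In the setting of Theorem~\ref{thm:main}, Algorithm~\ref{alg} succeeds with probability at least $1-\delta$. It uses $d_x$ one-step samples and at most
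\[
M(n_c+2n_sN)=\big(1+\log(1/\gamma_0)\big)\,\tO(\ell^2d_u)
\]
rollouts. Here $\tO$ hides logarithms and polynomials in the problem parameters.
\end{corollary}

\begin{proof}
We have $M\le1+C\log(1/\gamma_0)/\xi$, $N=\tO(\ell d_u)$ and $n_c=\tO(1)$.
\end{proof}

For $\gamma_0$ of order $\rho(A)^{-2}$ this is the count of \citet{toso}. Like theirs, it treats $\Jb$ as a problem parameter, although $\Jb\ge2\ell\sigma_Q$. We therefore claim no improvement in the true dependence on $\ell$, even though \eqref{eq:params} permits $n_s=\tO(1)$.

\section{Why the Amendments Are Needed}\label{sec:examples}

In these examples $x_0$ is uniform on $[-\sqrt3,\sqrt3]^{d_x}$, and $Q$ and $R$ are identity matrices.

\point{The discount update} With $x=\widehat J^\gamma(\theta)/\sigma_{\min}(\widehat Q_\theta)$, the printed rate is $\alpha'=9/(4x-9)$. Take $A=\diag(2,\frac12)$, $B=e_1$, $\gamma_0=\frac1{100}$ and $\xi=\frac12$. Grant the algorithm the exact subspace, costs and gradients, and a small step size. The cost starts at $25/24$, and it is not increased by a PG step or by lowering $\gamma$. Hence $1\le x\le25/24$ and $-2<\alpha'<0$ at every iteration. The discount factor decreases forever.

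\point{The spectral radius} For $A=\diag(2,a)$ and $B=e_1$, the number $a$ is an eigenvalue of $A+BK$ for every $K$. Since $\bar\lambda_\theta$ does not depend on $a$, the bound $\rho(A+BK)<\bar\lambda_\theta$ fails for $a\in[\bar\lambda_\theta,1)$.

\point{Excitation} Take $A=\diag(2,2,\frac12)$, $B=I$, $T\ge2$ and $y_0=(a,b,c)$. Almost surely $D$ has rank two, and its columns are orthogonal to $v=(-b,a,0)$. So $(A+B\theta\hPhi^\top)v=2v$ for every $\theta$, and the output is never stabilizing. The same happens for $A=\diag(2,3,\frac12)$ and $v=e_1$ under any initial law, on the event that $a=0$ and $bc\ne0$.

\point{Conditioning} For $A=\diag(2,2+h,\frac12)$ and fixed $T$, continuity and the previous example give $d(\hPhi,\Phi)\to1$ as $h\to0$. Thus $C_A$ cannot be omitted from \eqref{eq:T}. Next let $A=\diag(2,3Z)$, with $Z$ the nilpotent shift, so that $\Phi=e_1$ and $\lambda_2=0$. For $T\le d_x/2$ we have $\|e_1^\top D\|\le2^{T+1}$, while $\|D\|\ge\|y_T\|\ge3^T\sqrt{d_x}/2$ with probability tending to one as $d_x\to\infty$. On that event $|e_1^\top\hPhi|\le4/\sqrt{d_x}$. Thus $\Gamma$ cannot be replaced by $(d_x-\ell)/(1-|\lambda_{\ell+1}|)$.

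\begin{remark}
The printed rate does work if $\ell\ge3$ and its decay factor is below $1/7$. On the event \eqref{eq:onepercent} used to prove Lemma~\ref{lem:discount}, we have $x\ge0.98\ell\ge2.94$. Since $\alpha=15/(16x-15)$, this gives $\alpha\le\alpha'\le7\alpha$. The cost is monotone in $\gamma$, so Theorem~\ref{thm:main} holds for the printed rate run with decay factor $\xi/7$, with $\xi/7$ replacing $\xi$ in $M$.
\end{remark}

\section{Conclusions and Future Work}

The guarantee for discounted PG on a learned unstable subspace follows from a power-method bound, a small-gain estimate, a Lyapunov inequality and scalar concentration. The same small-gain estimate validates the rollouts and the final gain, so no eigenvalue perturbation theory is needed. We have not treated process noise, or determined the dependence on $\ell$ once the growth of $\Jb$ is counted.

\appendix
\section*{Appendix}

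Appendix~\ref{app:aux} collects the tools. The remaining sections prove the statements of the main text in the order in which they appear.

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Small gain]\label{lem:gain}
If $S(X)<\infty$ and $S(X)\|Y-X\|\le1/2$, then
\[
S(Y)\le2S(X),\qquad \sum_{t\ge0}\|Y^t-X^t\|\le2S(X)^2\|Y-X\|.
\]
\end{lemma}

\begin{proof}
Let $S_n=\sum_{t\le n}\|Y^t\|$. The identity $Y^t-X^t=\sum_{s<t}X^{t-1-s}(Y-X)Y^s$ gives
\[
\sum_{t\le n}\|Y^t-X^t\|\le S(X)\|Y-X\|S_n\le S_n/2.
\]
Hence $S_n\le S(X)+S_n/2$, that is, $S_n\le2S(X)$. Substitute this into the middle term and let $n\to\infty$.
\end{proof}

The next result is the linear case of \citet[Theorem~1.4]{gss}, with the Orlicz norm written as the equivalent moment condition. For $k=1$ it is the usual Bernstein inequality.

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $k\in\{1,2\}$, and let $X_1,\dots,X_n$ be i.i.d.\ real variables with $\|X_1\|_{L^p}\le bp^k$ for all $p\ge1$. For an absolute constant $c>0$ and all $t>0$,
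\[
\mathbb{P}\Big(\Big|\frac1n\sum_iX_i-\E X_1\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{nt^2}{b^2},\Big(\frac{nt}b\Big)^{1/k}\Big\}\Big).
\]
\end{lemma}

Thus, when $b/t\le C$, a sample of size $C_0\log^k(2/\delta)$ gives accuracy $t$ with probability at least $1-\delta$.

We also need two moment bounds. The direction $U$ is isotropic and sub-Gaussian with an absolute constant \citep[Theorem~3.4.6]{vershynin}. The variable $\|z_0\|^2$ is a sum of $\ell\le C$ squares of variables with sub-Gaussian norm at most $\mu_\psi$. Hence, for every fixed matrix $G$ and all $p\ge1$,
\begin{equation}\label{eq:moments}
\|\langle G,U\rangle\|_{L^p}\le C\sqrt p\,\|G\|_F,\qquad \big\|1+\|z_0\|^2\big\|_{L^p}\le Cp.
\end{equation}

\section{The Discounted Cost}

From here on we write $P=P^\gamma_\theta$.

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
We have $\sigma_QI\preceq Q_\theta\preceq P\preceq HI$. Hence $\|\theta\|^2\le H/\sigma_R$ and $L^\top PL=P-Q_\theta\preceq(1-\sigma_Q/H)P$. Iterating gives the last claim. It implies $\|L^t\|^2\le(H/\sigma_Q)e^{-\sigma_Qt/H}$, and so $S(L)\le C$.
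\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:landscape}]
Put $L'=L+\sqrt\gamma B_u\Delta$, $E_\theta=R\theta+\sqrt\gamma B_u^\top PL$ and $R'=R+\gamma B_u^\top PB_u$. Then $\|E_\theta\|,\|R'\|\le C$, and expanding gives
\[
Q_{\theta+\Delta}+L'^\top PL'-P=\Delta^\top E_\theta+E_\theta^\top\Delta+\Delta^\top R'\Delta.
\]
If $\rho(L')<1$, evaluate both quadratic forms at $w_t=(L')^tz$ and sum over $t$. The terms in $P$ telescope, leaving the cost-difference identity
\begin{equation}\label{eq:difference}
z^\top(P^\gamma_{\theta+\Delta}-P)z=\sum_{t\ge0}\big[2(\Delta w_t)^\top E_\theta w_t+(\Delta w_t)^\top R'\Delta w_t\big].
\end{equation}

Let $z_t=L^tz$ and $G(z)=2E_\theta\sum_tz_tz_t^\top$, so that $\|G(z)\|_F\le C\|z\|^2$. For $\|\Delta\|_F\le1/C$, Lemmas~\ref{lem:decay} and~\ref{lem:gain} give $S(L')\le C$ and $\sum_t\|w_t-z_t\|\le C\|\Delta\|\|z\|$. Replacing $w_t$ by $z_t$ in the first term of \eqref{eq:difference} turns its sum into $\langle G(z),\Delta\rangle$, with error at most $C\|\Delta\|^2\|z\|^2$. The sum of the second term obeys the same bound. This proves \eqref{eq:taylor}. Taking expectations at $z=z_0$ gives $\nabla J^\gamma(\theta)=\E G(z_0)$, the bound on the gradient, and \eqref{eq:smooth}.

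For \eqref{eq:PL}, let $\theta+\Delta$ minimize $J^1$ and take $z=z_0$. Since $\gamma\le1$, we have $\sigma_Q\E\sum_t\|w_t\|^2\le J^\gamma(\theta+\Delta)\le J^1_\star$. Since $R'\succeq\sigma_RI$, completing the square shows that each summand in \eqref{eq:difference} is at least $-\|E_\theta w_t\|^2/\sigma_R$. Therefore
\[
J^\gamma(\theta)-J^1_\star\le\|E_\theta\|^2J^1_\star/(\sigma_Q\sigma_R).
\]
Finally, $\nabla J^\gamma(\theta)=2E_\theta\sum_tL^t(L^t)^\top$ and $\sum_tL^t(L^t)^\top\succeq I$, so $2\|E_\theta\|\le\|\nabla J^\gamma(\theta)\|_F$.
\end{proof}

\section{The Left Unstable Subspace}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
If $\sigma_\ell(D)>0$, the singular value decomposition gives $\hPhi=DY$ with $\|Y\|=1/\sigma_\ell(D)$. Hence
\begin{equation}\label{eq:ratio}
d(\hPhi,\Phi)\le\|\Phi_\perp^\top D\|/\sigma_\ell(D).
\end{equation}
By \eqref{eq:invariance}, $\Phi_\perp^\top y_t=(A_s^\top)^t\Phi_\perp^\top y_0$. The numerator is therefore at most $\Gamma\mu_0$.

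For the denominator, write $AW=W\Lambda$, where $\Lambda$ is the Jordan matrix of the unstable eigenvalues and $W\in\mathbb{C}^{d_x\times\ell}$ has full rank and norm one. Then $W^\top y_t=(\Lambda^\top)^tw$ with $w=W^\top y_0$. For each Jordan block, let $X_i$ be the lower triangular Toeplitz matrix whose first column is the corresponding segment of $w$. The matrix $X=\diag(X_i)$ commutes with $\Lambda^\top$. Also $w=Xe$, where $e$ has a one in the first position of each block and zeros elsewhere. The last $\ell$ columns of $W^\top D$ thus form the matrix
\[
(\Lambda^\top)^{T-\ell+1}X\mathcal V,\qquad \mathcal V=[e,\Lambda^\top e,\dots,(\Lambda^\top)^{\ell-1}e].
\]
So $\sigma_\ell(D)$ is at least the product of the least singular values of these three factors. We bound them in turn, letting $C_A$ grow from line to line.

First, $\|\Lambda^{-t}\|\le C_A|\lambda_\ell|^{-t/2}$ for all $t\ge0$, because $\rho(\Lambda^{-1})<|\lambda_\ell|^{-1/2}$.

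Second, the diagonal entries of $X_i$ equal $v_i^\top y_0$, where the column $v_i$ of $W$ is an eigenvector of $A$. Let $a=\min\{1,\min_i\|v_i\|/(\ell C_\psi)\}$. By Assumption~\ref{as:excite} and a union bound, all of these entries have modulus at least $a\delta_\sigma$ with probability at least $1-\delta_\sigma$. Every entry of $X$ has modulus at most $\mu_0$. For a block of size $k\le m$ we then have
\[
\sigma_{\min}(X_i)\ge|\det X_i|/\|X_i\|^{k-1}\ge\big(a\delta_\sigma/(m\mu_0)\big)^m.
\]

Third, $\mathcal V$ depends only on $\Lambda$ and is invertible. Indeed, for a polynomial $f$, the blocks of $f(\Lambda^\top)$ are lower triangular Toeplitz, so $f(\Lambda^\top)e=0$ forces $f(\Lambda^\top)=0$. Distinct blocks have distinct eigenvalues, so $f=0$ or $\deg f\ge\ell$.

Now \eqref{eq:ratio} gives $d(\hPhi,\Phi)\le C_A\Gamma(\mu_0/\delta_\sigma)^m|\lambda_\ell|^{-T/2}$; the factor $\mu_0$ from the numerator is absorbed because the determinant bound uses only $\|X_i\|^{k-1}\le(m\mu_0)^{m-1}$. By \eqref{eq:T} this is at most $\varepsilon$.

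If instead $D=(A^\top)^T$, then $\|\Phi_\perp^\top D\|=\|(A_s)^T\|\le\Gamma$ and $W^\top D=(\Lambda^\top)^TW^\top$. Without any assumption, \eqref{eq:ratio} gives $d(\hPhi,\Phi)\le\Gamma\|\Lambda^{-T}\|/\sigma_\ell(W)\le C_A\Gamma|\lambda_\ell|^{-T/2}\le\varepsilon$.
\end{proof}

\section{Lifting the Controller and the Rollouts}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $X=\sqrt\gamma(A+B\theta\Phi^\top)$ and $Y=\sqrt\gamma(A+B\theta\hPhi^\top)$. In the basis $[\Phi\ \ \Phi_\perp]$, the matrix $X$ is block lower triangular. Its diagonal blocks are $L$ and $\sqrt\gamma A_s$, and its lower block $X_{21}$ has norm at most $C$. The lower block of $X^t$ is $\sum_{s<t}(\sqrt\gamma A_s)^{t-1-s}X_{21}L^s$. Since $S(\sqrt\gamma A_s)\le\Gamma$,
\[
S(X)\le S(L)+\Gamma+\Gamma\|X_{21}\|S(L)\le C\Gamma.
\]
By \eqref{eq:align}, $\|Y-X\|\le C\varepsilon$. Lemma~\ref{lem:gain} gives $S(Y)\le C\Gamma$, which is the first claim, and $\sum_t\|Y^t-X^t\|\le C\Gamma^2\varepsilon$.

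Put $\hat z_t=\hPhi^\top Y^tx_0$ and $z_t=\Phi^\top X^tx_0=L^tz_0$. The preceding bounds and \eqref{eq:align} give
\[
\sum_t\|\hat z_t-z_t\|\le C\Gamma^2\mu_0\varepsilon,\qquad \sum_t\big(\|\hat z_t\|+\|z_t\|\big)\le C\Gamma\mu_0,\qquad \|\widehat Q_\theta-Q_\theta\|\le C\varepsilon.
\]
Hence $V^{\gamma,\tau}(\theta,x_0)=\sum_{t<\tau}\hat z_t^\top\widehat Q_\theta\hat z_t$ is within $C\Gamma^3\mu_0^2\varepsilon$ of
\[
\sum_{t<\tau}z_t^\top Q_\theta z_t=z_0^\top Pz_0-z_\tau^\top Pz_\tau.
\]
Lemma~\ref{lem:decay} bounds $z_\tau^\top Pz_\tau$ by $He^{-\sigma_Q\tau/H}\|z_0\|^2$.
\end{proof}

\section{One Policy Gradient Step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $q=\ell d_u$, $g=\nabla J^\gamma(\theta)$ and $\beta=\Jb/(100\mPL)$, and note that $1/\beta\le C$. Write the estimate as $\hat g=\frac1{n_s}\sum_is_iU_i$, where $s_i$ is the difference quotient. The pairs $(s_i,U_i)$ are i.i.d.\ copies of a pair $(s,U)$.

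We have $J^\gamma(\theta)\le H/6$ and $\|rU\|_F\le1/C_0$, so \eqref{eq:smooth} shows that $(\gamma,\theta\pm rU)$ are admissible. Apply \eqref{eq:oracle} at these two points, and then \eqref{eq:taylor} with $\Delta=\pm rU$. This gives
\[
|s-\langle G(z_0),U\rangle|\le(r+Crq)(1+\|z_0\|^2)\le\frac C{C_0}(1+\|z_0\|^2).
\]
Since $U$ is isotropic and independent of $z_0$, we have $\E[\langle G(z_0),U\rangle\langle g,U\rangle]=\|g\|_F^2$. With \eqref{eq:moments} and the Cauchy--Schwarz inequality, it follows that
\[
\E[s\langle g,U\rangle]\ge\|g\|_F^2-\frac C{C_0}\ge\|g\|_F^2-\frac\beta2,\qquad \|s\|_{L^p}\le Cp^{3/2},\qquad \|s\langle g,U\rangle\|_{L^p}\le Cp^2.
\]
Apply Lemma~\ref{lem:bernstein} with $k=2$ to the variables $s_i\langle g,U_i\rangle$ with $t=\beta/2$, and to the variables $|s_i|$ with $t=1$. With probability at least $1-\delta_s$,
\[
\langle g,\hat g\rangle\ge\|g\|_F^2-\beta,\qquad \|\hat g\|_F\le\frac{\sqrt q}{n_s}\sum_i|s_i|\le C\sqrt q.
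\]
On this event $\|\eta\hat g\|_F\le C/C_0$, so \eqref{eq:smooth} applies. Using $C\eta q\le\beta$, \eqref{eq:PL} and $J^1_\star\le\Jb/2$, we obtain
\[
J^\gamma(\theta-\eta\hat g)\le J^\gamma(\theta)-\eta\|g\|_F^2+\eta\beta+C\eta^2q
\le J^\gamma(\theta)-\frac\eta{\mPL}\big(J^\gamma(\theta)-0.5\Jb\big)+2\eta\beta.
\]
Since $2\beta=0.02\Jb/\mPL$, this is the claim.
\end{proof}

\section{One Discount Update}

\begin{proof}[Proof of Lemma~\ref{lem:discount}]
Put $J=J^\gamma(\theta)$, $\sigma=\sigma_{\min}(Q_\theta)$ and $\hat\sigma=\sigma_{\min}(\widehat Q_\theta)$, so that $J\ge\sigma\ge\sigma_Q$. By \eqref{eq:oracle} and \eqref{eq:moments}, a rollout value has $L^p$ norm at most $Cp$, and its mean is within $Cr^2$ of $J$. By \eqref{eq:align}, $|\hat\sigma-\sigma|\le C\ed$. Apply Lemma~\ref{lem:bernstein} with $k=1$ and $t=\sigma_Q/200$. With probability at least $1-\delta_\tau$,
\begin{equation}\label{eq:onepercent}
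|\widehat J^\gamma(\theta)-J|\le0.01J,\qquad |\hat\sigma-\sigma|\le0.01\sigma.
\end{equation}
The rule \eqref{eq:alpha} says that $1+1/\alpha=\frac{16}{15}\widehat J^\gamma(\theta)/\hat\sigma$. Therefore
\[
1\le\frac J\sigma<1+\frac1\alpha\le\frac{10}9\cdot\frac J\sigma\le\frac{2\Jb}{3\sigma_Q}=1+\frac1{\underline\alpha},
\]
which proves (a).

Let $F=A_u+B_u\theta$. For any $\gamma',\kappa>0$, telescoping along the powers of $\sqrt{\gamma'}F$ shows that
\begin{equation}\label{eq:compare}
\gamma'F^\top PF\preceq P-\kappa Q_\theta\quad\Longrightarrow\quad J^{\gamma'}(\theta)\le J/\kappa.
\end{equation}
Now $P\preceq JI\preceq(J/\sigma)Q_\theta\preceq(1+1/\alpha)Q_\theta$, so $\alpha(P-Q_\theta)\preceq Q_\theta$. Hence
\begin{equation}\label{eq:lyap}
\gamma_+F^\top PF=(1+\xi\alpha)(P-Q_\theta)\preceq P-(1-\xi)Q_\theta,
\end{equation}
and \eqref{eq:compare} proves (b).

Finally, $\rb\ge\bar\lambda_\theta$ and $P\preceq0.6\Jb I$ give $(1-\rb^2)P\preceq0.9(1-\xi)\sigma_QI\preceq0.9(1-\xi)Q_\theta$. If $\gamma_+\ge1$, then \eqref{eq:lyap} yields
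\[
F^\top PF\preceq\rb^2P-0.1(1-\xi)Q_\theta.
\]
Divide by $\rb^2\le1$ and apply \eqref{eq:compare} with $\gamma'=\rb^{-2}$ and $\kappa=0.1(1-\xi)$. This gives $J^{\gamma'}(\theta)\le6\Jb/(1-\xi)=H$, which proves (c).
\end{proof}

\end{document}
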